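\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{teor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{dfn}{Definition}

\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Xu's iteration for indefinite quadratic optimization:\\ a spectral characterization of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu's iteration minimizes a quadratic function with strongly positive operator $A$ over a common fixed point set. We determine all bounded self-adjoint $A$ for which its bounded orbits, with arbitrary averaged mappings, approach the set of stationary points. This happens exactly when $A$ is strongly positive on a subspace of finite codimension and either $A$ has at most two negative eigenvalues or the space has dimension three. In every other case convergence can fail, whatever vanishing, non-summable step sizes are prescribed. From dimension five on, it can fail for two metric projections.
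\end{abstract}

\section{Introduction}

Fix a real Hilbert space $H$, a bounded self-adjoint operator $A$ on $H$ and a vector $u\in H$. Let $T_0,\ldots,T_{l-1}:H\to H$ be nonexpansive, with a nonempty set $F$ of common fixed points. For the problem
\[
\mathrm{(P)}\qquad \min_{x\in F}\theta(x),\qquad \theta(x):=\tfrac12\ip{Ax}{x}-\ip{x}{u},
\]
Xu \cite{Xu} proposed the iteration
\begin{equation}\label{iter}
x_{n+1}=(I-\alpha_{n+1}A)T_{n+1}x_n+\alpha_{n+1}u .
\end{equation}
The indices of the mappings are read modulo $l$, and the steps $\alpha_n\in(0,1]$ satisfy
\[
\text{(C1)}\quad \alpha_n\to0,\qquad\qquad \text{(C2)}\quad \sum_n\alpha_n=\infty .
\]

\begin{teor}[\cite{Xu}]
Let $A$ be strongly positive. Suppose that $\alpha_n/\alpha_{n+l}\to1$ or $\sum_n|\alpha_n-\alpha_{n+l}|<\infty$, and that every composition $T_{n+l}\cdots T_{n+1}$ has fixed point set $F$. Then $(x_n)$ converges in norm to the solution of (P).
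\end{teor}

Firmino \cite{Fir} computed rates of metastability for this theorem. His passage from approximate minimizers to approximate solutions of the variational inequality
\begin{equation}\label{VI}
x\in F,\qquad \ip{Ax-u}{y-x}\ge0\quad\text{for all }y\in F
\end{equation}
makes no use of the sign of $A$. Positivity is needed mainly for the contraction estimate on $I-\alpha A$. Let $S$ be the set of solutions of \eqref{VI}, the \emph{stationary points} of (P). We ask:
\begin{center}
\emph{For which self-adjoint $A$ does Xu's iteration approach $S$?}
\end{center}

Two restrictions are needed once the contraction estimate is lost. We consider bounded orbits; all orbits are bounded if some $T_i$ has bounded range. We also take the $T_i$ to be averaged, which covers projections and resolvents. Without this, $H=\R$, $A=-I$, $u=0$, $T_0=-P_{[-1,1]}$ and $x_0=1$ would give $F=\{0\}$ and $|x_n|\ge1$.

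We answer the question completely in this setting. Provided the essential spectrum of $A$ is positive, two negative eigenvalues are harmless in any dimension, with no regularity assumption on $F$ or on the mappings. Three are harmless only in $\R^3$. In the remaining cases we construct counterexamples for every sequence of steps. We also obtain strong convergence for almost every $u$, with any finite number of negative eigenvalues, and a uniform rate of metastability for the objective values when there are at most two.

\section{Preliminaries and first results}

Conditions (C1) and (C2) are assumed throughout. We write $\theta'(x)=Ax-u$, $P_C$ for the metric projection onto a closed convex set $C$, and $d(x,C)$ for the distance to $C$. Standard facts about these notions, including the demiclosedness principle, are in \cite{BC}.

\subsection{Definitions and a lemma on real sequences}

A mapping $T$ is \emph{averaged}, with constant $\nu>0$, if
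\[
\|Tx-Ty\|^2\le\|x-y\|^2-\nu\|(x-Tx)-(y-Ty)\|^2\qquad(x,y\in H).
\]
It is \emph{firmly nonexpansive} if one can take $\nu=1$. Projections and their countable convex combinations are firmly nonexpansive.

The \emph{index} $\ind A$ is the rank of the negative part $A_-$ of $A$. It is also the supremum of the dimensions of the subspaces on which $\ip{Ax}{x}$ is negative definite.

We call $A$ \emph{essentially strongly positive} if there are $\gamma,\mu>0$ and a finite-dimensional subspace $E$ such that
\begin{equation}\label{ESP}
A_0:=A+\mu P_E\ge\gamma I .
\end{equation}
By Young's inequality, this is equivalent to strong positivity of the form $\ip{Ax}{x}$ on a closed subspace of finite codimension. It always holds if $\dim H<\infty$.

\begin{lemma}\label{barrier}
Let $c,\varepsilon>0$ and $a+\varepsilon\le b$. Let $s_N,\ldots,s_{N'}$ be real numbers with $s_N\le b$. Suppose that, for $N\le n<N'$, we have $s_{n+1}\le s_n+\varepsilon$, and $s_{n+1}\le s_n-c\alpha_{n+1}$ whenever $s_n\in[a,b]$. Then
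\[
s_n\le\max\Big\{a+\varepsilon,\ b-c\sum_{i=N+1}^n\alpha_i\Big\}\qquad(N\le n\le N').
\]
\end{lemma}
\begin{proof}
Use induction. The bound implies $s_n\le b$. Apply the first hypothesis if $s_n<a$, and the second otherwise.
\end{proof}

\subsection{Xu's iteration with averaged mappings}

The uniformity in the next lemma matters: in the counterexamples, $(\rho_n)$ is fixed before the mappings are chosen.

\begin{lemma}\label{basic}
Let the $T_i$ be averaged with constant $\nu$. Let $p\in F$, and suppose that $x_n\in\B:=\overline B_K(p)$ for all $n\ge1$. Let $M>0$ bound $\|\theta'\|$ on $\B$. There is a nonincreasing sequence $\rho_n\to0$, depending only on $(\alpha_n),K,M,\|A\|,\nu,l$, such that for all $n\ge1$, $i<l$ and $z\in\B$,
\begin{gather}
\|x_n-T_ix_n\|\le\rho_n,\qquad \|x_{n+1}-x_n\|\le\rho_n,\label{asreg}\\
\begin{split}
\|x_{n+1}-z\|^2\le{}&\|x_n-z\|^2-2\alpha_{n+1}\big(\ip{\theta'(x_n)}{x_n-z}-\rho_n\big)\\
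&+4K\|T_{n+1}z-z\|.
\end{split}\label{fejer}
\end{gather}
\end{lemma}
\begin{proof}
Each $T_i$ maps $\B$ into itself, so $\|x_{n+1}-T_{n+1}x_n\|\le M\alpha_{n+1}$. Put $U=T_{n+l}\cdots T_{n+1}$. For $w\in\B$, let $\Delta(w)$ be the length of the polygon $w,T_{n+1}w,\ldots,Uw$. Then $\|w-Uw\|\le\Delta(w)$ and $\|w-T_iw\|\le2\Delta(w)$. Averagedness gives
\begin{equation}\label{polygon}
\tfrac{\nu}{l}\Delta(w)^2\le\|w-p\|^2-\|Uw-p\|^2\le2K\|w-Uw\| .
\end{equation}

Let $n>ml$ and $w_j=U^jx_{n-ml}$. The numbers $\|w_j-w_{j+1}\|$ are nonincreasing, and by \eqref{polygon} their squares sum to at most $lK^2/\nu$. Also $\|x_n-w_m\|\le Mml\sup_{i>n-ml}\alpha_i$. Hence
\[
\|x_n-Ux_n\|\le K\sqrt{l/(\nu m)}+2Mml\sup_{i>n-ml}\alpha_i .
\]
Letting first $n$ and then $m$ tend to infinity, and using \eqref{polygon} again, we obtain \eqref{asreg}.

With $y=T_{n+1}x_n$ we have
\[
\|x_{n+1}-z\|^2\le\|y-z\|^2-2\alpha_{n+1}\ip{\theta'(y)}{y-z}+\alpha_{n+1}^2M^2 .
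\]
Here $\|y-z\|^2\le\|x_n-z\|^2+4K\|T_{n+1}z-z\|$. Replacing $y$ by $x_n$ changes the inner product by at most $(M+2K\|A\|)\rho_n$. Enlarging $\rho_n$ gives \eqref{fejer}.
\end{proof}

\section{Connection with earlier results}

Xu's iteration is a form of Yamada's hybrid steepest descent method \cite{Yam}. Yamada's theorem and its quantitative version by K\"ornlein \cite{Kor} assume strong monotonicity. Ogura and Yamada \cite{OY} treated convex objectives in finite dimension. For nonconvex objectives, Iiduka \cite{Iid} studied a related scheme under a hypothesis on the decay of the residuals of the generated sequence. Samadi, Burbano and Yousefian \cite{SBY} use a different algorithm, with an inner loop that approximates $P_F$. We know of no earlier convergence theorem or counterexample for \eqref{iter} with indefinite $A$ and general averaged mappings.

If $l=1$ and $T_0=P_F$, then \eqref{iter} is the projected gradient method, and $\theta(T_0x_n)$ is eventually nonincreasing. In general the iterates are infeasible, and the mappings may increase $\theta$ while moving them towards $F$.

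For the positive results we use the Moreau envelope as a Lyapunov function, as in \cite{DD}, and the non-escape argument of stochastic approximation \cite{BHS,DDKL}. That argument needs compactness and assumes a Sard condition. We prove both. Compactness comes from the invariant set construction in Darbo's fixed point theorem \cite{Dar}.

The geometry behind the Sard condition is classical. Whitney \cite{Whi} constructed a function that is not constant on an arc of critical points, and Bates \cite{Bat} proved Sard's theorem under a Lipschitz condition on the top derivative. Kuiper \cite{Kui} showed that the lengths of the double normals of a convex body form a null set in dimension at most three, but can fill an interval in higher dimensions. Lemmas \ref{planar} and \ref{arc} adapt these ideas.

Failure of a Sard condition does not by itself make a given algorithm fail. Our main new tool is Proposition \ref{steer}, which steers the iteration by means of a fixed mapping. Related constructions are R\'ios-Zertuche's Whitney-type examples for the subgradient method \cite{RZ} and the counterexamples that Bolte and Pauwels build from nested convex sets \cite{BP}. There the objective is constructed for the purpose. Here $A$ and the steps are prescribed.

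\section{Main results}

The operator $A$ and the sequence $(\alpha_n)$ are fixed in the following three theorems.

\begin{teor}\label{main}
The following are equivalent.
\begin{enumerate}[(a)]
\item For every $u\in H$ and every finite family of averaged mappings with $F\ne\emptyset$, every bounded sequence \eqref{iter} satisfies $d(x_n,S)\to0$.
\item $A$ is essentially strongly positive, and either $\ind A\le2$ or $\dim H=3$.
\end{enumerate}
If (b) holds, these sequences are moreover relatively compact, and $(\theta(x_n))$ converges.
\end{teor}

If (b) fails, one of the two cases of the next theorem occurs.

\begin{teor}\label{negative}
In each of the following cases there are $u\in H$ and a firmly nonexpansive $T_0$, with bounded range and $F\neq\emptyset$, for which the stated conclusion holds with $l=1$ and for every $x_0\in H$.
\begin{enumerate}[(i)]
\item If $\ind A\ge3$ and $\dim H\ge4$, then $(\theta(x_n))$ diverges, and $(x_n)$ has a whole segment of strong cluster points outside $S$.
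\item If $\ind A<\infty$ and $A$ is not essentially strongly positive, then $F=S=\{0\}$ and $\limsup_n\|x_n\|\ge1$.
\end{enumerate}
If $\dim H\ge5$, one may instead take $l=2$, with $T_0$ and $T_1$ the projections onto two bounded closed convex sets.
\end{teor}

For a fixed family of mappings, the obstruction in (i) concerns only exceptional vectors $u$.

\begin{teor}\label{generic}
Assume \eqref{ESP}, and fix averaged mappings with $F\ne\emptyset$.
\begin{enumerate}[(i)]
\item For every $u$, every bounded sequence \eqref{iter} has a strong cluster point in $S$.
\item Let $u_0\in H$. For Lebesgue almost every $u\in u_0+E$, every bounded sequence \eqref{iter} converges strongly to a point of $S$.
\end{enumerate}
\end{teor}

In finite dimension one can take $E=H$ in Theorem \ref{generic}.

The choice $A=I$ in \eqref{iter} gives the Halpern--Bauschke iteration, which finds the point of $F$ nearest to $u$. The choice $A=-I$ corresponds to a farthest point problem.

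\begin{cor}
The iteration $x_{n+1}=(1+\alpha_{n+1})T_{n+1}x_n+\alpha_{n+1}u$ has property (a) of Theorem \ref{main} if and only if $\dim H\le3$.
\end{cor}

Finally, the objective values have a rate of metastability that does not depend on the space or on the particular mappings.

\begin{cor}\label{meta}
Fix $l,d\in\N$, positive numbers $\nu,\gamma,\mu,b$, a rate of convergence for (C1) and a rate of divergence for (C2). There is $\Omega:\N\times\N^\N\to\N$ with the following property. Suppose that the steps have these rates, the $T_i$ are averaged with constant $\nu$, $\ind A\le2$, and \eqref{ESP} holds with $\dim E\le d$. Suppose also that $A$, $u$, some $p\in F$ and all $x_n$ have norm at most $b$. Then, for all $k\in\N$ and $f:\N\to\N$,
\[
\exists N\le\Omega(k,f)\ \forall i,j\in[N,f(N)]\ \Big(|\theta(x_i)-\theta(x_j)|\le\frac1{k+1}\Big).
\]
This is false with $\ind A\le3$ in place of $\ind A\le2$.
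\end{cor}

Our proof gives no formula for $\Omega$. We also leave open whether Theorem \ref{negative}(i) can be realized by projections alone when $\dim H=4$.

\section{Proofs of the main results}

The proofs have five steps.
\begin{enumerate}[{Step} 1:,leftmargin=*]
\item Under \eqref{ESP}, bounded orbits are relatively compact.
\item Their cluster points are stationary, unless the stationary values contain an interval.
\item Such an interval is excluded under (b), and for almost every $u$.
\item A fixed mapping can make the iteration follow a moving family of sharp local minimizers.
\item Suitable families exist whenever (b) fails.
\end{enumerate}

\subsection{Relative compactness}

In this subsection and the next, \eqref{ESP} holds, the $T_i$ are averaged and $(x_n)$ is bounded. We use the notation of Lemma \ref{basic}.

\begin{prop}\label{compact}
The sequence $(x_n)$ is relatively compact.
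\end{prop}
\begin{proof}
Let $F_0=F\cap\B$, and let $W$ be the compact set $u+\mu P_E(\B)$. Then $\theta'(x_n)=A_0x_n-w_n$ with $w_n\in W$. Let $M_0>0$ bound $\|A_0c-w\|$ for $c\in F_0$ and $w\in W$. Fix $0<h\le1/\|A_0\|$ and put
\[
G(c,w)=P_{F_0}\big(c-h(A_0c-w)\big).
\]
This map is $(1-h\gamma)$-Lipschitz in $c$ and $h$-Lipschitz in $w$.

The sets $F_{k+1}=\overline{\conv}\,G(F_k\times W)$ decrease. Their Hausdorff measures of noncompactness satisfy $\chi(F_{k+1})\le(1-h\gamma)\chi(F_k)$, since $W$ is compact and $\chi$ is unchanged by taking closed convex hulls. Thus $C=\bigcap_kF_k$ is compact and convex, and $G(C\times W)\subseteq C$. It is nonempty by weak compactness.

Define
\[
c_n=P_Cx_n,\quad g_n=A_0c_n-w_n,\quad c_n'=G(c_n,w_n),\quad v_n=c_n-hg_n-c_n'.
\]
The vector $v_n$ is normal to $F_0$ at $c_n'$, and the pairs $(v_n,c_n')$ lie in a compact set. By \eqref{asreg} and demiclosedness, all weak cluster points of $(x_n)$ belong to $F_0$. Therefore $\limsup_n\ip{v_n}{x_n-c_n'}\le0$. Since $c_n'\in C$,
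\[
\ip{c_n-c_n'}{x_n-c_n'}=\ip{c_n-c_n'}{x_n-c_n}+\|c_n-c_n'\|^2\ge0 .
\]
Subtracting gives $\liminf_n\ip{g_n}{x_n-c_n'}\ge0$. As $\|c_n-c_n'\|\le hM_0$, it follows that $\liminf_n\ip{g_n}{x_n-c_n}\ge-hM_0^2$.

Now $\theta'(x_n)=A_0(x_n-c_n)+g_n$. For large $n$, \eqref{fejer} with $z=c_n\in F$ yields
\[
d(x_{n+1},C)^2\le(1-2\gamma\alpha_{n+1})\,d(x_n,C)^2+4\alpha_{n+1}hM_0^2 .
\]
By (C2), $\limsup_nd(x_n,C)^2\le2hM_0^2/\gamma$. Since $C$ is compact and $h$ is arbitrarily small, $(x_n)$ is totally bounded.
\end{proof}

\subsection{Stationarity of cluster points}

Let $L$ be the set of strong cluster points of $(x_n)$. By Proposition \ref{compact} and \eqref{asreg}, it is a nonempty, compact, connected subset of $F$, and $d(x_n,L)\to0$.

\begin{prop}\label{descent}
The set $L\cap S$ is nonempty. If $\theta(L\cap S)$ has empty interior, then $L\subseteq S$ and $(\theta(x_n))$ converges.
\end{prop}
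\begin{proof}
Fix $\beta>\|A\|$ and let
\[
\varphi(x)=\min_{z\in F}\Big(\theta(z)+\frac\beta2\|z-x\|^2\Big).
\]
The minimizer $Jx$ is unique, Lipschitz in $x$, and characterized by
\[
\ip{\theta'(Jx)+\beta(Jx-x)}{y-Jx}\ge0\qquad(y\in F).
\]
Thus $Jx=x$ exactly when $x\in S$, and $\varphi=\theta$ on $S$. Put $g(x)=\ip{\theta'(x)}{x-Jx}$. For $x\in F$, the choice $y=x$ gives $g(x)\ge(\beta-\|A\|)\|x-Jx\|^2$. Hence $g>0$ on $F\setminus S$.

Choose $K$ so large that all $Jx_n$ lie in $\B$. Then \eqref{fejer} with $z=Jx_n$ gives
\begin{equation}\label{envelope}
\varphi(x_{n+1})\le\varphi(x_n)-\beta\alpha_{n+1}\big(g(x_n)-\rho_n\big).
\end{equation}
Both $g$ and $\varphi$ are continuous, and $\varphi(x_{n+1})-\varphi(x_n)\to0$.

\medskip\noindent\textbf{Claim:} $\varphi(L)\subseteq\theta(L\cap S)$.

\noindent\textbf{Proof of claim:} Let $t\notin\theta(L\cap S)$. Then $g>0$ on $L\cap\{\varphi=t\}$. By compactness there is $\delta>0$ such that, for large $n$, $|\varphi(x_n)-t|\le2\delta$ implies $g(x_n)-\rho_n\ge\delta$. By \eqref{envelope} and Lemma \ref{barrier}, either eventually $\varphi(x_n)>t+2\delta$, or eventually $\varphi(x_n)\le t-\delta$. So $t\notin\varphi(L)$. \hfill$\blacksquare$

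\medskip
In particular $L\cap S\ne\emptyset$. Suppose that $\theta(L\cap S)$ has empty interior. Then the interval $\varphi(L)$ is a point, so $(\varphi(x_n))$ converges.

Assume that $x\in L\setminus S$, and choose $r,\delta>0$ with $g\ge2\delta$ on $\overline B_{2r}(x)$. There are arbitrarily large $n$ with $\|x_n-x\|\le r$ and $\rho_n\le\delta$. Let $n'$ be least such that $\sum_{i=n+1}^{n'}\alpha_i\ge r/M$. Since $x\in F$, we have $\|x_{i+1}-x\|\le\|x_i-x\|+M\alpha_{i+1}$, so $x_n,\ldots,x_{n'-1}\in\overline B_{2r}(x)$. Now \eqref{envelope} gives
\[
\varphi(x_{n'})\le\varphi(x_n)-\beta\delta r/M,
\]
contradicting convergence. Hence $L\subseteq S$, and $\theta=\varphi$ is constant on $L$.
\end{proof}

\subsection{Stationary values}

\begin{lemma}\label{planar}
Let $Z\subset\R^2$ be compact, and let $v:Z\to\R$ satisfy $|v(\xi)-v(\xi')|\le c|\xi-\xi'|^2$. Then $v(Z)$ is Lebesgue null.
\end{lemma}
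\begin{proof}
The part of $Z$ in a disc of radius $r$ has an image of diameter at most $4cr^2$. Hence $v$ maps null sets to null sets.

Fix $N\ge1$ and a density point $\xi$ of $Z$. For small $r$, every point of $\overline B_r(\xi)$ is within $r/N$ of $Z$. Any $\xi'\in Z\cap\overline B_r(\xi)$ is then joined to $\xi$ by $N$ steps in $Z$ of length at most $3r/N$. Thus $|v(\xi')-v(\xi)|\le9cr^2/N$.

By Vitali's theorem, disjoint discs of this kind with $r\le1$ cover almost all of $Z$. Their total area is bounded independently of $N$, so $v(Z)$ has measure $O(1/N)$.
\end{proof}

\begin{prop}\label{sard}
If $\ind A\le2$ or $\dim H=3$, then $\theta(S')$ is null for every compact $S'\subseteq S$.
\end{prop}
\begin{proof}
For $x,y\in S$, \eqref{VI} gives $\theta(y)-\theta(x)\ge\frac12\ip{A(y-x)}{y-x}$. By symmetry,
\[
|\theta(x)-\theta(y)|\le\tfrac12\|A_-^{1/2}x-A_-^{1/2}y\|^2 .
\]
If $\ind A\le2$, then $\theta|_{S'}$ factors through the planar set $A_-^{1/2}S'$, and Lemma \ref{planar} applies.

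Otherwise $A$ is negative definite on a three-dimensional space. In suitable affine coordinates, $\theta(x)=\mathrm{const}-\frac12|x|^2$, and \eqref{VI} reads $x\cdot y\le|x|^2$. Let $r\omega$ and $r'\omega'$ be stationary, with $|\omega|=|\omega'|=1$ and $0<r\le r'$. Then $r'\,\omega\cdot\omega'\le r$, that is,
\[
r'-r\le\tfrac12r'|\omega-\omega'|^2 .
\]
So on each set $S'\cap\{|x|\ge1/k\}$ the radius is a function of the direction, and Lemma \ref{planar} applies in finitely many bi-Lipschitz charts of the sphere. The radii, and hence the values of $\theta$, form a null set.
\end{proof}

Propositions \ref{compact}--\ref{sard} prove (b)$\Rightarrow$(a) and the last assertion of Theorem \ref{main}. Note that these proofs allow some of the $\alpha_n$ to vanish.

\begin{proof}[Proof of Theorem \ref{generic}]
Part (i) is contained in Proposition \ref{descent}. For (ii), let $Q(w)$ minimize $\frac12\ip{A_0x}{x}-\ip{x}{w}$ over $F$. The map $Q$ is Lipschitz, and so is
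\[
\Psi:E\to E,\qquad \Psi(y)=y-\mu P_EQ(u_0+y).
\]
Let $u=u_0+z$ with $z\in E$. If $x\in S$ and $y=z+\mu P_Ex$, then \eqref{VI} says that $x=Q(u_0+y)$, and hence $\Psi(y)=z$.

By the area formula, for almost every $z$ the fibre $\Psi^{-1}(z)$ meets each ball in a finite set. For such $z$, the set $S$ is countable. Proposition \ref{descent} gives $L\subseteq S$, and the connected set $L$ is a single point.
\end{proof}

\begin{proof}[Proof of Corollary \ref{meta}]
We use the ultraproduct argument of Avigad and Iovino \cite{AI}. Suppose that no bound exists for some $k$ and $f$. For each $m$, choose an instance in which every $N\le m$ fails, and form the Hilbert space ultraproduct along a free ultrafilter.

The bounds on the norms allow us to pass to the limit in $A$, $u$, $p$, the $T_i$ and the $x_n$. Averagedness, \eqref{iter}, operator inequalities and bounds on ranks are preserved. So the limit operator satisfies \eqref{ESP} and has index at most two. The limit steps lie in $[0,1]$ and satisfy (C1) and (C2), because the rates are common.

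The objective values in the limit therefore converge. But for every $N$, two of them with indices in $[N,f(N)]$ differ by at least $1/(k+1)$, a contradiction. The last assertion follows from Theorem \ref{negative}(i), proved below, for $A=\mathrm{diag}(-1,-1,-1,1)$ on $\R^4$.
\end{proof}

\subsection{Steering the iteration}

Here $A$ and $u$ are arbitrary. Let $Z\subseteq C$ be nonempty bounded closed convex sets. We call $Z$ \emph{$\eta$-sharp in $C$} if
\[
\ip{\theta'(P_Zx)}{x-P_Zx}\ge\eta\,d(x,Z)\qquad(x\in C).
\]
This is a first-order form of weak sharp minimality \cite{BF}.

\begin{dfn}
A \emph{schedule} is a sequence of \emph{phases} $(C^j_s,Z^j_s)_{s\in[0,1]}$, $j\in\N$, consisting of such pairs, together with numbers $\eta_j\in(0,1]$, such that:
\begin{enumerate}[(S1)]
\item $C^j_s$ and $Z^j_s$ are continuous in $s$ for the Hausdorff distance, $C^j_s$ decreases with $s$, and $Z^j_s$ is $\eta_j$-sharp in $C^j_s$;
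\item $C^j_1=C^{j+1}_0$ and $Z^j_1\subseteq Z^{j+1}_0$;
\item $Z^0_0$ is a point $z_0$, and $\ip{\theta'(x)}{x-z_0}\ge\eta_0\|x-z_0\|$ for all $x\in C^0_0$.
\end{enumerate}
\end{dfn}

\begin{prop}\label{steer}
Given a schedule, there are a firmly nonexpansive $T_0$ with bounded range and fixed point set $\bigcap_{j,s}C^j_s$, numbers $r_j\to0$, and times $N_0<N_1<\cdots$ with the following property. For every $x_0\in H$ and $j\ge1$, the iteration \eqref{iter} with $l=1$ satisfies
\[
d\Big(x_n,\bigcup_sZ^j_s\Big)\le r_j\quad(N_j\le n\le N_{j+1}),\qquad d(x_{N_{j+1}},Z^j_1)\le r_j .
\]
If some unit vector $f$ is orthogonal to $C^0_0$, the same can be achieved with $l=2$ and two projections onto bounded closed convex sets.
\end{prop}
\begin{proof}
By weak compactness there is $p\in\bigcap_{j,s}C^j_s$. Let $b>\diam C^0_0$. Our mappings will have range in $\overline B_{2b}(p)$. We can therefore fix in advance $K\ge2b$, $M$ and $(\rho_n)$ such that Lemma \ref{basic} holds for all of them and all $x_0$. Put $\ell=M+2K\|A\|+1$.

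\medskip\noindent\emph{Sampling the schedule.}
Choose $r_j\in(0,2K]$ decreasing to $0$ with $\|A\|r_j\le\eta_j/2$. Let $(C,Z)$ be a pair in phase $j$. We have
\begin{equation}\label{trap}
\ip{\theta'(x)}{x-P_Zx}\ge\tfrac12\eta_j\,d(x,Z)-\ell\,d(x,C)
\quad\text{if }x\in\B,\ d(x,Z)\le r_j .
\end{equation}
Indeed, $\ip{\theta'(P_Zx)}{x-P_Zx}-\eta_jd(x,Z)$ is $\ell$-Lipschitz on $\B$ and nonnegative on $C$, and replacing $\theta'(P_Zx)$ by $\theta'(x)$ costs at most $\|A\|d(x,Z)^2$. For the pair $(C^0_0,Z^0_0)$, (S3) gives \eqref{trap} on all of $\B$.

Put $\delta_j=\eta_jr_{j+1}/(64\ell)$. Sample phase $j$ at finitely many parameters, including $0$ and $1$, so that consecutive sets of either kind are within Hausdorff distance $\delta_j$. List all samples in order as $(C_k,Z_k)_{k\ge1}$, let $j(k)$ be the phase of the $k$th sample, and put $C_0=C_1$.

\medskip\noindent\emph{The mappings.}
We shall choose positive weights with $c_1=1/4$, $c_{k+1}\le c_k/2$ for $k\ge1$, and $c_0=1-\sum_{k\ge1}c_k\ge1/2$. For the first assertion take
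\[
T_0=\sum_{k\ge0}c_kP_{C_k}.
\]
For the second take $T_0=P_{C_0}$ and $T_1=P_G$, where
\[
G=\Big\{y+tf:\ y\in C_0,\ \sum_{k\ge0}c_kd(y,C_k)\le t\le b\Big\}.
\]
Put $\omega(t)=\sqrt{Kt}+5t$. In both cases,
\begin{align}
\|T_iz-z\|&\le2bc_{k+1} &&\text{for }z\in C_k,\label{tail}\\
d(x,C_k)&\le\omega(\rho/c_k) &&\text{for }x\in\B\text{ with }\max_i\|x-T_ix\|\le\rho.\label{error}
\end{align}
Inequality \eqref{tail} follows from $\sum_mc_md(z,C_m)\le b\sum_{m>k}c_m$. In the first case, \eqref{error} follows from $c_kd(x,C_k)^2\le\ip{x-T_0x}{x-p}\le K\rho$. In the second, write $T_1x=y+tf$. As $T_0x\perp f$, we get $t\le2\rho$, whence $\|x-y\|\le3\rho$ and $d(y,C_k)\le2\rho/c_k$. In particular, the common fixed point set is $\bigcap_kC_k$.

\medskip\noindent\emph{Weights and times.}
We choose $1\le n_1<n_2<\cdots$ and the weights so that, for $k\ge1$ and $j=j(k)$,
\begin{equation}\label{choice}
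\begin{gathered}
\rho_{n_k}\le\delta_j,\qquad \omega(\rho_{n_k}/c_{k-1})\le\delta_j,\\
\delta_j\sum_{i=n_k+1}^{n_{k+1}}\alpha_i\ge8K^2,\qquad
8Kb\,c_{k+1}\le\delta_j\min_{i\le n_{k+1}}\alpha_i .
\end{gathered}
\end{equation}
This can be done in the order $n_1,n_2,c_2,n_3,c_3,\ldots$, because $(\rho_n)$ does not depend on the weights and $n_1$ requires only $c_0\ge1/2$.

\medskip\noindent\emph{The orbit.}
Fix $k$, and write $j=j(k)$ and $d_n=d(x_n,Z_k)$. Let $n_k\le n<n_{k+1}$. By \eqref{error} and \eqref{choice}, $d(x_n,C_{k-1})\le\delta_j$, so $d(x_n,C_k)\le2\delta_j$. Suppose that $r_{j+1}/4\le d_n\le r_j$. Then \eqref{trap} gives
\[
\ip{\theta'(x_n)}{x_n-P_{Z_k}x_n}\ge8\ell\delta_j-2\ell\delta_j\ge6\delta_j .
\]
By \eqref{fejer} with $z=P_{Z_k}x_n$, \eqref{tail} and \eqref{choice}, we get $d_{n+1}^2\le d_n^2-\delta_j\alpha_{n+1}$. Hence
\[
d_{n+1}\le d_n-\frac{\delta_j}{4K}\alpha_{n+1}.
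\]
Whatever the value of $d_n$, \eqref{asreg} gives $d_{n+1}\le d_n+r_{j+1}/4$.

Lemma \ref{barrier} now shows that, if $d_{n_k}\le r_j$, then $d_n\le r_j$ throughout $[n_k,n_{k+1}]$ and $d_{n_{k+1}}\le r_{j+1}/2$. For $k=1$ the last conclusion holds unconditionally, since $2K$ can replace $r_j$ in the argument. By the sampling and (S2), it implies
\[
d(x_{n_{k+1}},Z_{k+1})\le r_{j+1}/2+\delta_j\le r_{j(k+1)} .
\]
Induction on $k$ finishes the proof, with $N_j=n_k$ for the first sample $k$ of phase $j$.
\end{proof}

\subsection{Operators that are not essentially strongly positive}

\begin{proof}[Proof of Theorem \ref{negative}(ii)]
The hypotheses imply that the spectral subspace of $A$ for $[0,\varepsilon)$ is infinite-dimensional for every $\varepsilon>0$. Put $h_j=2^{-j}/(16(3+\|A\|))$, and choose orthonormal vectors $e,f,f_0,f_1,\ldots$ with $\|Af_j\|\le h_j^2$. Let $u=-e$ and $z_j=f_j-h_je$. Then
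\[
|\ip{Az_i}{z_{i'}}|\le(3+\|A\|)h_j^2\le h_j/16\qquad(i,i'\ge j).
\]
Define
\[
z^j_s=(1-s)z_j+sz_{j+1},\quad Z^j_s=\{z^j_s\},\quad
C^j_s=\overline{\conv}\big(\{z^j_s\}\cup\{z_i:i>j\}\big).
\]

Let $x\in C^j_0$, and let $w$ be $z_{j+1}-z_j$ or $z_i-z_{j+1}$ with $i>j+1$. Then
\[
\ip{\theta'(x)}{w}=\ip{e}{w}+\ip{Ax}{w}\ge\frac{h_j}4-\frac{h_j}8\ge\frac{h_j}{32}\|w\| .
\]
The inequality between the outer terms extends to the closed convex cone generated by these vectors, which contains $C^j_s-z^j_s$. This proves sharpness and (S3), so we have a schedule. It is orthogonal to $f$.

A point of $\bigcap C^j_s$ lies in the closed span of $e,f_0,f_1,\ldots$ and is orthogonal to each of these vectors. Thus Proposition \ref{steer} gives $F=\{0\}$ and $\|x_{N_j}-z_j\|\to0$, while $\|z_j\|\ge1$.
\end{proof}

\subsection{Three negative directions}

We shall make the orbit climb slowly along an arc of stationary points, return along a straight edge, and repeat this forever. The next lemma provides the arc.

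\begin{lemma}\label{arc}
There are $c>0$, a continuous $\zeta:[0,1]\to\R^3$ and a continuous nondecreasing $v:[0,1]\to\R$ such that:
\begin{enumerate}[(i)]
\item $\zeta(0)=e_1$ and $v(0)=-\frac12$; on a final subinterval, $v=0$ and $\zeta$ runs along the segment from $-e_1$ to $0$;
\item with $q=v+\frac12|\zeta|^2$, for all $s,s'$,
\[
|v(s)-v(s')|+c\,(q(s)-q(s'))^2\le\tfrac12|\zeta(s)-\zeta(s')|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with Whitney's construction. Let $\xi^-,\xi^+$ be the centres of two opposite faces of the unit cube $Q$. Let $\phi_1,\ldots,\phi_8$ be homotheties of ratio $2/5$ mapping $Q$ onto disjoint cubes in its interior. Choose disjoint polygonal arcs $J_0,\ldots,J_8$, where $J_0$ joins $\xi^-$ to $\phi_1\xi^-$, $J_i$ joins $\phi_i\xi^+$ to $\phi_{i+1}\xi^-$ for $1\le i\le7$, and $J_8$ joins $\phi_8\xi^+$ to $\xi^+$. Apart from their endpoints, they are to lie in the interior of $Q$ and outside the small cubes.

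Repeating this inside each small cube produces an arc $\Gamma$, which runs through $J_0,\phi_1\Gamma,J_1,\ldots,\phi_8\Gamma,J_8$ in this order. Define a nondecreasing $w:\Gamma\to[0,1]$ by $w=i/8$ on $J_i$ and $w\circ\phi_i=(i-1+w)/8$.

The function $w$ is locally constant at every point of $\bigcup J_i$. By compactness there is $d>0$ such that points with different values of $w$, not in a common $\phi_iQ$, are at distance at least $d$. Suppose that $w(\xi)\ne w(\xi')$ and that the smallest cube of the construction containing both points has generation $k$. Then $|\xi-\xi'|\ge d(2/5)^k$ and $|w(\xi)-w(\xi')|\le8^{-k}\le(2/5)^{2k}$. Hence
\begin{equation}\label{holder}
|w(\xi)-w(\xi')|\le C|\xi-\xi'|^2 .
\end{equation}

Close $\Gamma$ up by a simple polygonal arc from $\xi^+$ to $\xi^-$ outside $Q$. Choose Euclidean coordinates in which one of its edges has direction $e_1$ and contains a segment $\Sigma=[-\varepsilon e_1,\varepsilon e_1]$ in its interior. Extend $w$ by $1$ from $\xi^+$ up to and including the origin, and by $0$ afterwards. Near every point except the origin, either $w$ is constant or the closed curve coincides with $\Gamma$. By compactness, \eqref{holder} holds with a larger $C$ for all pairs not both in $\Sigma$.

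Dilate the curve until $C\le\frac12$ and $\Sigma\supseteq[-e_1,e_1]$. Delete the open segment from $0$ to $e_1$, let $\zeta$ parametrize the rest, and put $v=(w\circ\zeta-1)/2$. Then (i) holds.

For (ii), let $R_0=\max|\zeta|$ and $c=1/(16R_0^2)$, and write $\Delta$ for increments. If $|\Delta v|\le\frac14|\Delta\zeta|^2$, then $|\Delta q|\le2R_0|\Delta\zeta|$, and (ii) follows. The only other pairs are of the form $-\sigma e_1$, $(1+\sigma')e_1$ with $\sigma,\sigma'\ge0$ and $|\Delta v|=\frac12$. For these, $\frac12|\Delta\zeta|^2-|\Delta v|\ge\frac12(\sigma+\sigma')^2$ and $|\Delta q|\le R_0(\sigma+\sigma')$.
\end{proof}

Taking $s'=1$ in (ii) shows that $0\le q\le\frac12|\zeta|^2$.

\begin{proof}[Proof of Theorem \ref{negative}(i)]
\emph{Coordinates.}
Take a four-dimensional subspace $V$ containing a three-dimensional subspace on which the form of $A$ is negative definite. Diagonalizing the form on $V$, we find an orthogonal basis $e_1,e_2,e_3,e$, with $\|e\|=1$, and $m\in\R$ such that
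\[
\ip{Ax}{x}=-|\xi|^2+mt^2\qquad\text{for }x=\xi_1e_1+\xi_2e_2+\xi_3e_3+te .
\]
Let $u=-\Lambda e$ and $\psi(t)=\Lambda t+\frac m2t^2$. On $V$ we have $\theta=\psi(t)-\frac12|\xi|^2$. For $x,y\in V$, with $\Delta$ denoting increments from $x$ to $y$, put
\begin{equation}\label{D}
\begin{split}
D(x,y):=\ip{\theta'(x)}{y-x}&=\psi'(t_x)\Delta t-\xi_x\cdot\Delta\xi\\
&=\Delta\theta+\tfrac12|\Delta\xi|^2-\tfrac m2(\Delta t)^2 .
\end{split}
\end{equation}

With $c,\zeta,v,q$ from Lemma \ref{arc}, set
\[
R=1+\max|\zeta|,\qquad h^*=4R^2+3,\qquad \kappa=\min\{c/2,\ 1/(12h^*)\}.
\]
Call $\tau=\psi(t)$ the \emph{height}. Choose $\Lambda$ so large that, on $|t|\le2h^*/\Lambda$, we have $\frac23\Lambda\le\psi'\le\frac43\Lambda$ and $\frac{|m|}2(\Delta t)^2\le\kappa(\Delta\tau)^2$. In this range, the conditions $|\xi|\le R$ and $|\tau|\le h^*$ define a compact convex set $Y\subset V$, with bi-Lipschitz coordinates $(\xi;\tau)$.

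On $Y$ we have $|\Delta\tau|\le|\Delta\theta|+R|\Delta\xi|$ and $|\Delta\theta|\le3h^*$. Hence $\kappa(\Delta\tau)^2\le\frac12|\Delta\theta|+\frac12|\Delta\xi|^2$, and \eqref{D} gives
\begin{equation}\label{uphill}
D(x,y)\ge\tfrac12\big(\theta(y)-\theta(x)\big)\qquad\text{if }x,y\in Y,\ \theta(y)\ge\theta(x).
\end{equation}
For $0\le h\le h^*$, let $X(s,h)=(\zeta(s);q(s)-h)\in Y$, so that $\theta(X(s,h))=v(s)-h$. Between two such points, $\kappa(\Delta\tau)^2\le c(\Delta q)^2+\frac12|\Delta h|$. By \eqref{D} and Lemma \ref{arc}(ii),
\begin{equation}\label{depth}
D\big(X(s,h),X(s',h')\big)\ge\tfrac12(h-h')\qquad\text{for all }s,s'\text{ and }h\ge h'.
\end{equation}

\medskip\noindent\emph{The paths.}
Let $h_j=8^{-j}$ and $b_j'=X(0,h_j/2)$ for $j\ge0$. Put $b_0=X(0,h^*)$ and, for $j\ge1$,
\[
b_j=X(0,h_j)=(e_1;-h_j),\qquad a_j=(-\sqrt{2h_j}\,e_1;-h_j)=X(s_j,2h_j),
\]
where $s_j$ is provided by Lemma \ref{arc}(i).

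Join $b_j'$ to $a_{j+1}$ by the path $X(s,h)$ on which $s$ goes from $0$ to $s_{j+1}$ while $h$ decreases affinely from $h_j/2$ to $h_j/4$. Along it $\theta$ is strictly increasing, so $\xi$ is a continuous function of $\theta$. Approximate this function by a piecewise affine one with the same end values, and put $\tau=\theta+\frac12|\xi|^2$. We take the approximation so close that the new path lies in $Y$, within $h_j/(64\ell_D)$ of the old one. Here $\ell_D$ is a Lipschitz constant of $D$ on $Y$ in each variable.

Let $\Pi_j$ be the segment $[b_j,b_j']$ followed by this new path. It runs from $b_j$ to $a_{j+1}$, and it is a Lipschitz curve when parametrized by the increasing value of $\theta$. Let $W_j$ be the closed convex hull of the part of $\Pi_j$ from $b_j'$ on, together with all $\Pi_i$, $i>j$.

Up to an error of $h_j/(64\ell_D)$, the points of $\Pi_j$ have the form $X(s,h)$ with $h\ge h_j/4$. Up to the same error, the points of later paths have $h\le h_j/8$, and the generators of $W_j$ have $h\le h_j/2$. For $\sigma\in[-1,0]\cup\{1\}$, the point $(\sigma e_1;-h_j)$ is exactly of the form $X(s,h)$ with $h\ge h_j$. As $D$ is affine in its second variable, \eqref{depth} yields
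\begin{align}
D(x,y)&\ge h_j/32 &&(x\in\Pi_j,\ y\in\Pi_i,\ i>j),\label{later}\\
D\big((\sigma e_1;-h_j),w\big)&\ge h_j/8 &&(\sigma\in[-1,0]\cup\{1\},\ w\in W_j).\label{edge}
\end{align}

The schedule consists of climb $0$, return $1$, climb $1$, return $2$, and so on.

\medskip\noindent\emph{Climb $j$.}
A point $z$ runs through $\Pi_j$. Let $Z=\{z\}$, and let $C$ be the closed convex hull of the part of $\Pi_j$ from $z$ on and of all later paths. By \eqref{uphill}, the Lipschitz parametrization and \eqref{later}, there is $\eta>0$, independent of $z$, such that $D(z,y)\ge\eta\|y-z\|$ for every generator $y$ of $C$. This inequality defines a closed convex set of points $y$. So $Z$ is $\eta$-sharp in $C$.

\medskip\noindent\emph{Return $j$.}
As $\sigma_0$ increases from $-\sqrt{2h_j}$ to $1$, let
\[
Z=\{(\sigma e_1;-h_j):\sigma_0\le\sigma\le1\},\qquad C=\conv(Z\cup W_j).
\]
Thus $Z$ shrinks from $[a_j,b_j]$ to $\{b_j\}$. Let $x\in C$ have first coordinate $\xi_1$. Since the basis is orthogonal, $y:=P_Zx=(\sigma e_1;-h_j)$, where $\sigma$ is the point of $[\sigma_0,1]$ nearest to $\xi_1$. By \eqref{D},
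\[
D(y,x)=D\big((0;-h_j),x\big)-\sigma(\xi_1-\sigma).
\]

If $\sigma(\xi_1-\sigma)\le0$, put $y^*=(0;-h_j)$. Otherwise $\sigma=1$ or $\sigma=\sigma_0<0$, and we put $y^*=y$. In each case $D(y,x)\ge D(y^*,x)$. Moreover, the affine function $D(y^*,\cdot)$ is nonnegative on $Z$ by \eqref{D}, and at least $h_j/8$ on $W_j$ by \eqref{edge}. Writing $x=(1-\lambda)z'+\lambda w$ with $z'\in Z$ and $w\in W_j$, we get
\[
D(y,x)\ge\frac{\lambda h_j}{8}\ge\frac{h_j}{8\diam Y}\,d(x,Z).
\]
This is the required sharpness.

\medskip\noindent\emph{Conclusion.}
The continuity and monotonicity in (S1), and (S2), hold by construction. For (S3), note that $C^0_0=\conv(\{b_0\}\cup W_0)$, and write $x=b_0+\lambda(w-b_0)$ with $w\in W_0$. By \eqref{edge} with $j=0$ and $\sigma=0$, the height of $w$ exceeds $-1$. Since $\psi'$ varies by a factor of at most $2$,
\[
\ip{\theta'(x)}{x-b_0}\ge\lambda\Big(\frac{h^*-1}{2}-2R^2\Big)=\lambda\ge\frac{\|x-b_0\|}{\diam Y}.
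\]

Apply Proposition \ref{steer}. Its version with two projections is available if $\dim H\ge5$, since then $V^\perp\ne\{0\}$. During return $j$ the orbit starts near $a_j$, stays near $[a_j,b_j]$ and ends near $b_j$, with errors tending to zero as $j\to\infty$. Now $a_j\to0$, $b_j\to e_1$ and $\|x_{n+1}-x_n\|\to0$. So every point $\sigma e_1$ with $0\le\sigma\le1$ is a strong cluster point, and belongs to $F$ by \eqref{asreg}.

Since $\theta(\sigma e_1)=-\sigma^2/2$, the sequence $(\theta(x_n))$ diverges. For $0<\sigma<1$,
\[
\ip{\theta'(\sigma e_1)}{e_1-\sigma e_1}=-\sigma(1-\sigma)<0,
\]
so $\sigma e_1\notin S$.
\end{proof}

As $S$ is closed, Theorem \ref{negative} gives (a)$\Rightarrow$(b), which completes the proof of Theorem \ref{main}.

\begin{thebibliography}{99}
\small
\bibitem{AI} J. Avigad, J. Iovino, Ultraproducts and metastability, \emph{New York J. Math.} 19 (2013).
\bibitem{Bat} S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, \emph{Proc. Amer. Math. Soc.} 117 (1993).
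\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BHS} M. Bena\"im, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, \emph{SIAM J. Control Optim.} 44 (2005).
\bibitem{BP} J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, \emph{Math. Program.} 195 (2022).
\bibitem{BF} J. V. Burke, M. C. Ferris, Weak sharp minima in mathematical programming, \emph{SIAM J. Control Optim.} 31 (1993).
\bibitem{Dar} G. Darbo, Punti uniti in trasformazioni a codominio non compatto, \emph{Rend. Sem. Mat. Univ. Padova} 24 (1955).
\bibitem{DD} D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, \emph{SIAM J. Optim.} 29 (2019).
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, Stochastic subgradient method converges on tame functions, arXiv:1804.07795.
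\bibitem{Fir} P. Firmino, Rate of metastability of an iterative algorithm for quadratic optimization, arXiv preprint, June 2025.
\bibitem{Iid} H. Iiduka, Fixed point optimization algorithm and its application to network bandwidth allocation, \emph{J. Comput. Appl. Math.} 236 (2012).
\bibitem{Kor} D. K\"ornlein, Quantitative strong convergence for the hybrid steepest descent method, arXiv:1610.00517.
\bibitem{Kui} N. H. Kuiper, Double normals of convex bodies, \emph{Israel J. Math.} 2 (1964).
\bibitem{OY} N. Ogura, I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, \emph{Numer. Funct. Anal. Optim.} 23 (2002).
\bibitem{RZ} R. R\'ios-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, \emph{Math. Oper. Res.} 47 (2022).
\bibitem{SBY} S. Samadi, D. Burbano, F. Yousefian, On iteratively regularized first-order methods for simple bilevel optimization, arXiv:2504.08079.
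\bibitem{Whi} H. Whitney, A function not constant on a connected set of critical points, \emph{Duke Math. J.} 1 (1935).
\bibitem{Xu} H.-K. Xu, An iterative approach to quadratic optimization, \emph{J. Optim. Theory Appl.} 116 (2003).
\bibitem{Yam} I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, North-Holland, 2001.
\end{thebibliography}

\end{document}
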